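\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KU}{\mathcal{R}_{\mathrm{KU}}}
\newcommand{\KUn}{\mathcal{R}_{\mathrm{KU}}^{\infty}}
\newcommand{\WA}{\mathcal{R}_{\mathrm{WA}}}
\newcommand{\rep}{\mathcal{R}_{\mathrm{rep}}}
\newcommand{\cvx}{\mathcal{R}_{\mathrm{cvx}}}

\begin{document}
\title{A Replica Outer Bound for the Multi-Terminal Rate-Distortion Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Ulukus, and Wagner and Anantharam, have given single-letter outer
bounds for lossy coding of two finite-alphabet sources by separate encoders.
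We derive a single-letter outer bound that is contained in both, by running one
code on many coupled copies of the sources. We then relax it to a family of
finite convex programs. The new bound yields the entire zero-distortion rate
region for a three-parameter class of sources with designed distortion
measures. On full-support perturbations of this class, the convex programs
improve on both earlier bounds by an arbitrarily large factor in a weighted sum
rate. In the ordinary sum rate the factor approaches two, the largest possible
value. The same gaps hold against the $n$-letter bound of Kang and Ulukus, and
against the earlier bounds applied to source blocks of any length.
\end{abstract}

\section{The Problem and the Known Outer Bounds}
Slepian and Wolf \cite{SW} found the rates at which two correlated sources can
be encoded separately and recovered without loss. The lossy problem is still
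open. Its classical inner and outer bounds are due to Berger, Tung and
Housewright \cite{Berger,Tung,House}. The outer bound was tightened by Wagner
and Anantharam \cite{WA} and, in another direction, by Kang and Ulukus
\cite{KU06,KU11}. These two are the strongest general single-letter outer
bounds that we know of. Recently, Chen, Sun and Xu \cite{CSX1} proved that the
Wagner--Anantharam bound is tight at small distortions if the source has full
support and the distortion measures vanish exactly on the diagonal. They also
used it to find the sum rate of a doubly symmetric binary source over a range
of parameters \cite{CSX2}.

The setting is as follows. A memoryless pair $(U,V)$ has distribution $p(u,v)$,
and $d_1(u,\hat u)$, $d_2(v,\hat v)$ are finite nonnegative distortion
measures. All alphabets are finite, and logarithms are to base two. A code of
length $n$ has encoders $f_1$ on $\mathcal{U}^n$ and $f_2$ on $\mathcal{V}^n$,
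and a decoder $g$ that maps the two messages to $(\hat U^n,\hat V^n)$. Let
$\bR=(R_1,R_2)$ and $\bD=(D_1,D_2)$. We write $\bR\in\cR(\bD)$ if, for every
$\epsilon>0$, some code has rates at most $\bR+\epsilon$ and expected
per-letter distortions at most $\bD+\epsilon$, componentwise. Every outer bound
below is closed in the same way: $\bR$ belongs to it if the stated conditions
can be met for $(\bR+\epsilon,\bD+\epsilon)$ for every $\epsilon>0$.

Let $\rho(X;Y)$ denote maximal correlation, which is the singular value
$\lambda_2(\tilde P_{XY})$ of \cite{KU06}. It is zero if $X$ or $Y$ is
constant. We write $\rho(X;Y|z)$ for its value conditioned on an event $Z=z$ of
positive probability. We first recall the two earlier bounds.

\begin{Theo}[\cite{KU06,KU11}]\label{ku}
$\cR(\bD)\subseteq\KU(\bD)$. Here $\bR\in\KU(\bD)$ if some $Q,W,X_1,X_2$ meet
the following conditions.
\begin{enumerate}
\item Their distribution with the source is
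\begin{equation}\label{hidden}
p(q,w)p(u,v)p(x_1|u,w,q)p(x_2|v,w,q),
\end{equation}
and $\rho(X_1;X_2|q,\omega)\le\rho(U;V)$ whenever $\omega$ is empty or is a
value of $U$, of $V$ or of $(U,V)$.
\item The rates obey
\begin{align*}
R_1&\ge I(U,V;X_1|X_2,Q),\\
R_2&\ge I(U,V;X_2|X_1,Q),\\
R_1+R_2&\ge I(U,V;X_1,X_2|Q).
\end{align*}
\item Some function $(\hat U,\hat V)$ of $(X_1,X_2,Q)$ has expected
distortions at most $\bD$.
\end{enumerate}
\end{Theo}

Given $Q$, the form (\ref{hidden}) implies $X_1\to U\to V$ and
$U\to V\to X_2$. Thus $\KU$ lies inside the regions $\cR_{out,3}$ and
$\cR_{out,1\cap3}$ of \cite{KU06}. That paper also has an $n$-letter outer
bound $\cR_{out,2}\subseteq\KU$, which we call $\KUn$. In it, the first
condition is replaced by $p(q)p(u^n,v^n)p(x_1|u^n,q)p(x_2|v^n,q)$ for some $n$,
and $(U,V)$ is the first letter of $(U^n,V^n)$.

\begin{Theo}[\cite{WA}]\label{wa}
$\cR(\bD)\subseteq\WA(\bD)$. Here $\bR\in\WA(\bD)$ if, for every $S$ with
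$U\to S\to V$, some $Q,W,X_1,X_2$ meet the following conditions.
\begin{enumerate}
\item The distribution is (\ref{hidden}) multiplied by $p(s|u,v)$.
\item With $r_1=I(U;X_1|S,W,Q)$ and $r_2=I(V;X_2|S,W,Q)$,
\begin{align*}
R_1&\ge I(S;X_1|X_2,Q)+r_1,\\
R_2&\ge I(S;X_2|X_1,Q)+r_2,\\
R_1+R_2&\ge I(S;X_1,X_2|Q)+r_1+r_2.
\end{align*}
\item The third condition of Theorem \ref{ku} holds.
\end{enumerate}
\end{Theo}

Both bounds let the test channels share a variable $W$ that the decoder does
not see. The channels can use $W$ as a secret key, so that $(X_1,X_2)$ reveals
one chosen function of $(U,V)$ and nothing else. A real message has a property
that this overlooks: it must work together with every message that the other
encoder is likely to send. Section II turns this property into a tighter outer
bound, and Section III gives a computable form. Section IV evaluates the bound
exactly for a class of sources, and Section V measures the gain.

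\section{A Replica Outer Bound}
A \emph{replica system} consists of a finite bipartite graph without isolated
vertices, with vertex set $\cN=\cN_1\cup\cN_2$, and random variables
$\bZ=(Z_j)_{j\in\cN}$ and $S^m=(S_1,\dots,S_m)$, $m\ge1$, such that
\begin{enumerate}
\item[(a)] $(Z_j,Z_k)$ has distribution $p(u,v)$ for every edge $jk$, where
$j\in\cN_1$ and $k\in\cN_2$;
\item[(b)] the $Z_j$ are mutually independent given $S^m$.
\end{enumerate}
We put $S_{m+1}=\bZ$. Recall that a set function $h$ is submodular if
$h(\cJ\cup\cJ')+h(\cJ\cap\cJ')\le h(\cJ)+h(\cJ')$. We abbreviate $h(\{j\})$ and
$h(\{j,k\})$ to $h(j)$ and $h(jk)$.

\begin{Theo}\label{main}
$\cR(\bD)\subseteq\rep(\bD)$. Here $\bR\in\rep(\bD)$ if, for every replica
system, some $Q^{m+1}=(Q_1,\dots,Q_{m+1})$ and $(X_j)_{j\in\cN}$ meet the
following conditions.
\begin{enumerate}
\item The joint distribution is
\begin{equation}\label{fact}
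p(q^{m+1})\,p(s^m,\mathbf{z})\prod_{j\in\cN}p(x_j|z_j,q^{m+1}).
\end{equation}
For every edge $jk$, $\rho(X_j;X_k|q_1,\omega)\le\rho_{jk}$ whenever $\omega$
is empty or is a value of $Z_j$, of $Z_k$ or of $(Z_j,Z_k)$, where
\[
\rho_{jk}=\max\big\{\rho(U;V),\ \max_{s_1}\rho(Z_j;Z_k|s_1)\big\}.
\]
\item For $l=1,\dots,m$, the function
\begin{equation}\label{hdef}
h_l(\cJ)=\sum_{t=l}^{m+1}I(S_t;X_{\cJ}|S^{t-1},Q^t)
\end{equation}
of $\cJ\subseteq\cN$ is submodular, where $X_{\cJ}=(X_j)_{j\in\cJ}$. Moreover,
$R_1\ge h_1(j)$ for $j\in\cN_1$ and $R_2\ge h_1(k)$ for $k\in\cN_2$.
\item For every edge $jk$, some function $Y_{jk}=(\hat U_{jk},\hat V_{jk})$ of
$(X_j,X_k,Q_1)$ satisfies
\begin{equation}\label{dist}
\big(Ed_1(Z_j,\hat U_{jk}),\,Ed_2(Z_k,\hat V_{jk})\big)\le\bD .
\end{equation}
\end{enumerate}
\end{Theo}

The ingredients have precedents. Condition (b) and the factorization follow
\cite{WA}, and the correlation constraints follow \cite{KU06}. Copying
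variables to obtain new inequalities goes back to Zhang and Yeung \cite{ZY},
and is the basis of the inflation technique in causal inference \cite{WSF}. On
a single edge, submodularity is a dependence balance condition of the kind used
for channels in \cite{HW,GK}.

\begin{IEEEproof}
Fix a code $(f_1,f_2,g)$ of length $n$ and a replica system. Draw $n$
independent copies of $(S^m,\bZ)$, and indicate time in square brackets. An
underline denotes a whole sequence. Let $M_j=f_1(\underline Z_j)$ for
$j\in\cN_1$, and $M_k=f_2(\underline Z_k)$ for $k\in\cN_2$. Let $T$ be uniform
on $\{1,\dots,n\}$ and independent of the sequences. For $t=1,\dots,m+1$ and
$j\in\cN$, define
\begin{gather*}
S_t=S_t[T],\qquad X_j=M_j,\\
Q_t=\big(T,\ S^{t-1}[\ne T],\ S_t[<T]\big).
\end{gather*}
Note that $Q_t$ determines $Q^t$.

The variable $Q_{m+1}$ is independent of $(S^m,\bZ)$. It contains the pasts
$Z_j[<T]$ and also $S^m[>T]$. By (b), given $(Q_{m+1},S^m,\bZ)$ the futures
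$Z_j[>T]$, $j\in\cN$, are independent, with distributions determined by
$Q_{m+1}$. This proves (\ref{fact}).

Given $q_1$ and $\omega$, the pairs $(Z_j[i],Z_k[i])$ are independent over $i$.
For $i<T$, the pair is conditioned on a value of $S_1$. For $i>T$, it has
distribution $p(u,v)$. For $i=T$, it has distribution $p(u,v)$ or a constant
component. The maximal correlation of a sequence of independent pairs is the
largest of the individual values \cite{Wit}, and applying a function to each
side cannot increase it. The first condition follows.

For the second condition,
\begin{align*}
H(M_{\cJ}|\underline S^{l-1})
&\overset{1)}{=}I(\underline S_l,\dots,\underline S_{m+1};M_{\cJ}|\underline S^{l-1})\\
&\overset{2)}{=}\sum_{t=l}^{m+1}\sum_{i=1}^n
I\big(S_t[i];M_{\cJ}\big|\underline S^{t-1},S_t[<i]\big)\\
&\overset{3)}{=}n\,h_l(\cJ),
\end{align*}
where
\begin{enumerate}
\item holds because $\underline S_{m+1}$ determines all the messages;
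\item is the chain rule, first over $t$ and then over $i$;
\item uses the definition of $Q_t$.
\end{enumerate}
Conditional entropy is submodular, and hence so is $h_l$. Also,
$h_1(j)=H(M_j)/n$ is at most the rate of the encoder used at $j$.

Finally, let $Y_{jk}$ be the $T$-th letter of $g(M_j,M_k)$. By (a),
$(\underline Z_j,\underline Z_k)$ is distributed as $(U^n,V^n)$. Therefore the
distortions of $Y_{jk}$ are those of the code.
\end{IEEEproof}

We now compare Theorem \ref{main} with Theorems \ref{ku} and \ref{wa}.

\begin{Theo}\label{inside}
For every source and all distortion measures,
\[
\rep(\bD)\subseteq\KU(\bD)\cap\WA(\bD).
\]
\end{Theo}
\begin{IEEEproof}
Given $S$ with $U\to S\to V$, use the graph with the single edge $12$, with
$\bZ=(U,V)$, $m=1$ and $S_1=S$. Put $Q=Q_1$ and $W=Q_2$. By (\ref{fact}),
$(U,X_1)$ and $(V,X_2)$ are independent given $(S,W,Q)$. Hence
\[
h_1(\cJ)=I(S;X_{\cJ}|Q)+\sum_{j\in\cJ}r_j .
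\]
Submodularity gives $h_1(12)\le h_1(1)+h_1(2)$. It follows that
$R_1\ge h_1(12)-h_1(2)$, $R_2\ge h_1(12)-h_1(1)$ and $R_1+R_2\ge h_1(12)$.
These are the rate constraints of Theorem \ref{wa}, whose other conditions are
immediate. For $S=(U,V)$ we have $r_1=r_2=0$ and $\rho_{12}=\rho(U;V)$, which
gives all the conditions of Theorem \ref{ku}.
\end{IEEEproof}

In particular, $\rep$ is tight in the cases settled in \cite{CSX1,CSX2}.

\section{A Computable Outer Bound}
Like the earlier bounds, Theorem \ref{main} does not limit the alphabets of its
auxiliary variables. We next extract a weaker bound that needs none. Fix a
graph and a vector $\bZ$ with property (a). Let $\bY=(Y_{jk})$ contain one
reconstruction pair for each edge, and let $Y_{\cJ}$ collect the pairs on the
edges with both ends in $\cJ$.

\begin{Theo}\label{convex}
$\rep(\bD)\subseteq\cvx(\bZ,\bD)$. Here $\bR\in\cvx(\bZ,\bD)$ if some channel
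$p(\mathbf{y}|\mathbf{z})$ satisfies (\ref{dist}) on every edge and, for every
$\cJ\subseteq\cN$,
\begin{equation}\label{cvx}
|\cJ\cap\cN_1|\,R_1+|\cJ\cap\cN_2|\,R_2\ge I(\bZ;Y_{\cJ}).
\end{equation}
\end{Theo}
\begin{IEEEproof}
Take $m=1$ and $S_1=\bZ$. By the second condition of Theorem \ref{main}, the
left side of (\ref{cvx}) is at least
\[
\sum_{j\in\cJ}h_1(j)\ge h_1(\cJ)=I(\bZ;X_{\cJ},Q_1)\ge I(\bZ;Y_{\cJ}).
\]
The equality uses the independence of $Q_1$ and $\bZ$.
\end{IEEEproof}

The channel ranges over a compact set of fixed dimension, so the slack
$\epsilon$ may be taken to be zero here. Mutual information is convex in the
channel. Minimizing a weighted sum rate over $\cvx(\bZ,\bD)$ is therefore a
finite convex program.

\section{Sources for Which the New Bound Is Tight}
Let $N=2^\nu$, and let $\nu,\alpha,\beta$ be positive integers. Consider the
$N^2$ points and the $N^2$ non-vertical lines of the plane $\mathbb{F}_N^2$.
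Each point lies on $N$ of these lines, each line has $N$ points, and two points
share at most one line. A \emph{flag} is a pair $(a,b)$ with the point $a$ on
the line $b$. Let $\pi(a)$ be the horizontal line through $a$.

Attach a file $F_b$ of $\alpha$ bits to each line, and a file $G_{ab}$ of
$\beta$ bits to each flag. All these bits are independent and uniform. Let
$(A,B)$ be a uniform flag, independent of the files, and set
\begin{equation}\label{source}
U=(A,F,G),\qquad V=(B,F,G).
\end{equation}
A reconstruction of $U$ consists of a flag, $\alpha$ bits and $\beta$ bits. It
is \emph{correct} if it equals $(A,b,F_b,G_{Ab})$ for some line $b$ through
$A$. A reconstruction of $V$ consists of a line and $\alpha$ bits. It is
correct if it equals $(B,F_B)$. Each distortion is $0$ for a correct
reconstruction and $1$ otherwise.

A joint encoder would choose $b=B$, so that one line file serves both
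reconstructions. The difficulty for separate encoders is that neither knows
which flag file this choice requires.

\begin{Theo}\label{exact}
For the source (\ref{source}), $\cR(\mathbf{0})=\rep(\mathbf{0})$. This region
consists of the pairs with $R_1,R_2\ge\nu$ that satisfy, for some
$\kappa\in[1,N]$,
\begin{align}
NR_1+R_2&\ge(N+2)\nu+(N+1-\kappa)\alpha+N\beta,\label{e1}\\
R_1+R_2&\ge3\nu+(2-\kappa/N)\alpha+\kappa\beta,\label{e2}\\
R_1+NR_2&\ge(N+2)\nu+N\alpha+\kappa\beta.\label{e3}
\end{align}
With $\alpha'=(1-1/N)\alpha$, the minimum sum rate is
\begin{equation}\label{sumrate}
3\nu+\alpha+\min\{N\beta,\ \alpha'+\beta\}.
\end{equation}
\end{Theo}

For the converse, we use the incidence graph: $\cN_1$ is the set of points,
$\cN_2$ is the set of lines, and the edges are the flags. Let $\sigma$ be the
map
\[
(x,y)\mapsto(x+\xi_1,\ y+\xi_2x+\xi_3),
\]
where $(\xi_1,\xi_2,\xi_3)$ is uniform on $\mathbb{F}_N^3$ and independent of
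the files. This map permutes the points and the lines, and adds $\xi_2$ to
every slope. It sends any fixed flag to a uniform flag. Hence
\begin{equation}\label{replicas}
Z_j=(\sigma j,F,G),\qquad j\in\cN,
\end{equation}
has property (a). The \emph{star} of a vertex consists of that vertex and its
$N$ neighbors.

The next lemma counts the files that a set of replicas reveals. Counting over
all the inputs of two players is familiar from lower bounds for simultaneous
messages \cite{BGKL}.

\begin{Lem}\label{count}
Let $\bY$ be jointly distributed with (\ref{replicas}), with all
reconstructions correct almost surely. Let $\phi(\cJ)$ and $\gamma(\cJ)$ be the
expected numbers of distinct lines and flags whose files appear in $Y_{\cJ}$.
Then
\begin{equation}\label{pin}
I(F;Y_{\cJ})\ge\alpha\phi(\cJ),\qquad I(G;Y_{\cJ})\ge\beta\gamma(\cJ).
\end{equation}
Further, there is $\kappa\in[1,N]$ such that $\gamma(\cN)=N^2\kappa$ and the
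averages of $\phi$ and $\gamma$ are as follows.
\begin{center}
\begin{tabular}{l|c|c}
average over & $\phi$ & $\gamma$\\ \hline
edges & $\ge2-\kappa/N$ & $1$\\
stars of lines & $\ge N+1-\kappa$ & $N$\\
stars of points & $N$ & $\kappa$
\end{tabular}
\end{center}
\end{Lem}
\begin{IEEEproof}
A value of $Y_{\cJ}$ fixes the names and the contents of the files that appear
in it. The conditional entropy of $F$, or of $G$, is at most the number of its
remaining bits. This gives (\ref{pin}).

Let $b_{jk}$ be the line named in $\hat U_{jk}$. Let $\kappa$ be the expected
number of distinct lines among the $b_{jk}$ with $j$ fixed, averaged over the
points $j$. Flags at different points are different, which gives all the claims
about $\gamma$. The star of a point $j$ reveals the files of exactly the $N$
lines through $\sigma j$.

Call the edge $jk$ \emph{direct} if $b_{jk}=\sigma k$. The direct edges at a
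point name distinct lines. So the expected number of direct edges is at most
$N^2\kappa$, out of $N^3$ edges in all. An edge reveals one line file if it is
direct and two otherwise, which gives the first row.

Now fix a line $k$. If $b_{jk}=b_{j'k}$ for two of its points $j\ne j'$, then
this line contains $\sigma j$ and $\sigma j'$, so it is $\sigma k$. Thus the
star of $k$ reveals $F_{\sigma k}$ and one further line file for each edge that
is not direct. Averaging over the $N^2$ lines gives the second row.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{exact}]
\emph{Converse.} Let $\bR\in\rep(\mathbf{0})$ and $\epsilon>0$. Use
(\ref{replicas}) with $(S_1,S_2,S_3)=(\sigma,F,G)$. These variables determine
$\bZ$, so (b) holds and the last term of (\ref{hdef}) is zero. Below, $o(1)$
tends to zero with $\epsilon$, for fixed $\nu,\alpha,\beta$.

Replace each incorrect reconstruction in $\bY$ by a correct one, and call the
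result $\tilde{\bY}$. It differs from $\bY$ with probability at most
$2N^3\epsilon$. By Fano's inequality,
$H(\tilde Y_{\cJ}|X_{\cJ},Q_1)=o(1)$. Apply Lemma \ref{count} to
$\tilde{\bY}$. Since $\sigma$, $F$, $G$ and $Q^4$ are independent,
\begin{align}
h_2(\cJ)-h_3(\cJ)&=I(F;X_{\cJ},\sigma,Q^2)\nonumber\\
&\ge\alpha\phi(\cJ)-o(1),\label{layF}\\
h_3(\cJ)&=I(G;X_{\cJ},\sigma,F,Q^3)\nonumber\\
&\ge\beta\gamma(\cJ)-o(1).\label{layG}
\end{align}

Let $\bar h$, $\bar h_P$ and $\bar h_L$ be the averages of $h_2$ over edges,
single points and single lines. A regular bipartite graph splits into perfect
matchings, here with $N^2$ edges each. By submodularity, $h_3(\cN)$ is at most
the sum of $h_3$ over any one of them. So the average of $h_3$ over edges is at
least $h_3(\cN)/N^2\ge\kappa\beta-o(1)$. Adding the average of (\ref{layF})
over edges gives
\begin{equation}\label{c1}
\bar h\ge(2-\kappa/N)\alpha+\kappa\beta-o(1).
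\end{equation}
Again by submodularity, the value of $h_2$ on the star of a vertex $k$ is at
most $h_2(k)+\sum_j[h_2(jk)-h_2(k)]$, where $j$ runs over the neighbors of $k$.
We bound the same value from below by the sum of (\ref{layF}) and (\ref{layG}).
Averaging over lines, and then over points, gives
\begin{align}
N\bar h-(N-1)\bar h_L&\ge(N+1-\kappa)\alpha+N\beta-o(1),\label{c2}\\
N\bar h-(N-1)\bar h_P&\ge N\alpha+\kappa\beta-o(1).\label{c3}
\end{align}

It remains to account for $h_1(\cJ)-h_2(\cJ)=I(\sigma;X_{\cJ},Q_1)$. For an
edge $jk$, this is at least $3\nu-o(1)$, because $\tilde Y_{jk}$ determines the
uniform flag $(\sigma j,\sigma k)$. For a single vertex $j$, it is at most
$I(\sigma;Z_j)=2\nu$, by (\ref{fact}). On every edge we have
$R_1+\epsilon\ge h_1(jk)-h_1(k)$, $R_2+\epsilon\ge h_1(jk)-h_1(j)$ and
$R_1+R_2+2\epsilon\ge h_1(jk)$. Averaging over edges,
\begin{align}
R_1&\ge\nu+\bar h-\bar h_L-o(1),\label{c4}\\
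R_2&\ge\nu+\bar h-\bar h_P-o(1),\label{c5}\\
R_1+R_2&\ge3\nu+\bar h-o(1).\label{c6}
\end{align}
The function $h_2$ is monotone, so $R_1,R_2\ge\nu-o(1)$. Up to $o(1)$, we get
(\ref{e2}) from (\ref{c6}) and (\ref{c1}). We get (\ref{e1}) by adding $N-1$
times (\ref{c4}) to (\ref{c6}) and using (\ref{c2}). In the same way,
(\ref{e3}) follows from (\ref{c5}), (\ref{c6}) and (\ref{c3}). Now let
$\epsilon\to0$ along a sequence on which $\kappa$ converges.

\emph{Achievability.} Fix $\kappa$, and order the five constraints as
$R_1\ge\nu$, (\ref{e1}), (\ref{e2}), (\ref{e3}), $R_2\ge\nu$. Consecutive
boundary lines meet in points $\bP_1(\kappa),\dots,\bP_4(\kappa)$, which are
affine in $\kappa$. At the two ends,
\begin{align*}
\bP_1(1)&=(\nu,\ 2\nu+N\alpha+N\beta),\\
\bP_2(1)&=(\nu+\alpha'+\beta,\ 2\nu+\alpha),\\
\bP_3(1)&=(2\nu+\alpha+\beta,\ \nu+\alpha'),\\
\bP_4(1)&=(2\nu+N\alpha+\beta,\ \nu),\\
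\bP_1(N)=\bP_2(N)&=(\nu,\ 2\nu+\alpha+N\beta),\\
\bP_3(N)&=(2\nu+N\beta,\ \nu+\alpha),\\
\bP_4(N)&=(2\nu+N\alpha+N\beta,\ \nu).
\end{align*}
The first coordinates of $\bP_1,\dots,\bP_4$ are nondecreasing at both ends,
and hence for every $\kappa$. So a pair that satisfies the five constraints is
componentwise at least some point of the broken line through
$\bP_1(\kappa),\dots,\bP_4(\kappa)$. By time sharing, it suffices to achieve
the listed points. We may omit $\bP_1(1)\ge\bP_1(N)$ and
$\bP_4(N)\ge\bP_4(1)$.

Each remaining point is a corner of the Slepian--Wolf region \cite{SW} of a
function of $U$ and a function of $V$:
\begin{center}
\small
\begin{tabular}{l|l|l}
function of $U$ & function of $V$ & corners\\ \hline
$A$ & $B,F_B,(G_{aB})_{a\in B}$ & $\bP_1(N)$\\
$A,(G_{Ab})_{b\ni A}$ & $B,F_B$ & $\bP_3(N)$\\
$A,F_{\pi(A)},G_{A\pi(A)}$ & $B,F_B$ & $\bP_2(1)$,\\
 & & $\bP_3(1)$\\
$A,(F_b)_{b\ni A},G_{A\pi(A)}$ & $B$ & $\bP_4(1)$
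\end{tabular}
\end{center}
The third row uses $\Pr\{B=\pi(A)\}=1/N$. In each row, the two functions
determine correct reconstructions. The stated region is therefore achievable,
and Theorem \ref{main} closes the chain of inclusions. Since $\bP_2(\kappa)$
meets (\ref{e2}) with equality, minimizing over $\kappa$ gives (\ref{sumrate}).
\end{IEEEproof}

\section{The Gap to the Earlier Bounds}
We now exhibit rate pairs that the earlier bounds fail to exclude. The tool is
the private simultaneous messages protocol of Feige, Kilian and Naor. We
include its short proof.

\begin{Lem}[\cite{FKN}]\label{psm}
For any function $c$ on $\mathcal{U}\times\mathcal{V}$, there are a uniform bit
string $K$ and functions $\mu_1(u,K)$, $\mu_2(v,K)$ with the following
properties. For every $(u,v)$, each of the two is uniformly distributed.
Together they determine $c(u,v)$, and their joint distribution depends on
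$(u,v)$ only through $c(u,v)$.
\end{Lem}
\begin{IEEEproof}
Embed $\mathcal{V}$ in a binary cube, extend $c$ arbitrarily, and write its
values as bit strings of one length. Let $K$ consist of an element $K_*$ of the
cube and a pad $K_x$ for each element $x$ of the cube. With
$x^*=v\oplus K_*$, put
\[
\mu_1=\big(c(u,x\oplus K_*)\oplus K_x\big)_x,\qquad \mu_2=(x^*,K_{x^*}).
\]
Both $(\mu_1,x^*)$ and $\mu_2$ are uniform. Also, $K_{x^*}$ is the modulo-two
sum of $c(u,v)$ and the entry of $\mu_1$ in position $x^*$.
\end{IEEEproof}

Let $C=c(U,V)$, and suppose that $C_1=c_1(U)$ and $C_2=c_2(V)$ are also
functions of $C$. Define
\begin{equation}\label{cheat}
X_1=(C_1,\mu_1(U,K)),\quad X_2=(C_2,\mu_2(V,K)).
\end{equation}
If $K$ is independent of $(S,U,V)$, then Lemma \ref{psm} gives
\begin{equation}\label{same}
\begin{gathered}
I(S;X_1)=I(S;C_1),\quad I(S;X_2)=I(S;C_2),\\
I(S;X_1,X_2)=I(S;C).
\end{gathered}
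\end{equation}

\begin{Lem}\label{blind}
Suppose also that some function of $C$ has expected distortions at most $\bD$.
Let $\Delta_1=H(U|V,C_1)$ and $\Delta_2=H(V|U,C_2)$. Then $\bR\in\WA(\bD)$
whenever
\begin{gather*}
R_1\ge H(C|C_2)+\Delta_1,\qquad R_2\ge H(C|C_1)+\Delta_2,\\
R_1+R_2\ge H(C)+\Delta_1+\Delta_2 .
\end{gather*}
\end{Lem}
\begin{IEEEproof}
Let $U\to S\to V$. Use (\ref{cheat}) with $W=K$ and constant $Q$. By
(\ref{same}), $I(S;X_1|X_2)=I(S;C|C_2)$. Moreover,
\begin{align*}
r_1\le H(U|S)&=H(C|S,V)+H(U|S,V,C)\\
&\le H(C|S,C_2)+\Delta_1 .
\end{align*}
Adding the two verifies the first rate constraint of Theorem \ref{wa}. The
second is symmetric. For the third,
\begin{align*}
r_1+r_2&\le H(U,V|S)\\
&\le H(C|S)+H(U|S,C_1)+H(V|S,C_2).
\end{align*}
Here $H(U|S,C_1)=H(U|S,C_1,V)\le\Delta_1$, and likewise
$H(V|S,C_2)\le\Delta_2$. Adding $I(S;X_1,X_2)=I(S;C)$ completes the proof.
\end{IEEEproof}

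For the source (\ref{source}), take $C=(A,B,F_B,G_{AB})$, $C_1=A$ and
$C_2=(B,F_B)$. Then $\Delta_1=\Delta_2=0$, and
\begin{equation}\label{values}
\begin{gathered}
H(C|C_2)=\nu+\beta,\quad H(C|C_1)=\nu+\alpha+\beta,\\
H(C)=3\nu+\alpha+\beta .
\end{gathered}
\end{equation}
A gap appears already for $\nu=\beta=1$ and $\alpha=2$. There
$(2,4)\in\WA(\mathbf{0})$, while the minimum sum rate (\ref{sumrate}) is $7$.

The source (\ref{source}) has a common part, so $\rho(U;V)=1$ and the
correlation constraints of Theorem \ref{ku} are vacuous. To show that the gap
does not depend on this, we perturb the source. In the \emph{$\eta$-noisy
source}, each of $U$ and $V$ is independently replaced, with probability
$\eta$, by a uniform letter of its alphabet. For $\eta>0$ this source has full
support, so $\rho(U;V)<1$.

We also allow the earlier bounds to work on blocks. The \emph{$r$-block
version} of a bound is obtained by applying it to the source $(U^r,V^r)$, with
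per-letter distortions, and dividing the rates by $r$.

\begin{Theo}\label{gap}
Let $\tau\ge2$ be a power of two, and take $N=\tau^2$, $\alpha=\tau\nu$ and
$\beta=\nu$. There is $\delta>0$ such that the following holds for the
$\eta$-noisy source at $\bD=(\delta,\delta)$, for all sufficiently small
$\eta\ge0$.
\begin{enumerate}
\item The pair $\bR^*=(3\nu,(\tau+3)\nu)$ lies in $\WA(\bD)$, $\KU(\bD)$ and
$\KUn(\bD)$, and in their $r$-block versions for all $r$.
\item For a suitable $\bZ$, every pair in $\cvx(\bZ,\bD)$, and hence every
pair in $\rep(\bD)$, satisfies
\begin{equation}\label{lower}
\begin{aligned}
R_1+R_2&>(2\tau-2)\nu,\\
\tau R_1+R_2&>(\tau^2-\tau)\nu .
\end{aligned}
\end{equation}
\end{enumerate}
\end{Theo}
\begin{IEEEproof}
We start with the second part, first for $\eta=0$ and $\bD=\mathbf{0}$. Use the
replicas (\ref{replicas}). Apply (\ref{cvx}) to $\cN$, to the edges and to the
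stars of lines, and average within each family. By Lemma \ref{count},
\begin{align*}
R_1+R_2&\ge\kappa\nu,\\
R_1+R_2&\ge(2\tau-\kappa/\tau)\nu,\\
\tau^2R_1+R_2&\ge(\tau^2+1-\kappa)\tau\nu .
\end{align*}
Add $1/\tau$ times the first line to the second, and $\tau$ times the first
line to the third. This eliminates $\kappa$ and gives
\[
R_1+R_2\ge\frac{2\tau^2}{\tau+1}\nu,\qquad
\tau R_1+R_2\ge\frac{\tau^3+\tau}{\tau+1}\nu,
\]
which imply (\ref{lower}).

For the noisy source, apply the noise independently to each replica. The
resulting vector $\bZ_\eta$ has property (a). We claim that some $\delta>0$
makes (\ref{lower}) hold on $\cvx(\bZ_\eta,(\delta,\delta))$ for all
$\eta\le\delta$. If not, there are violating rate pairs along a sequence with
$\eta,\delta\to0$. They are nonnegative, and hence bounded. Pass to a
subsequence on which the rate pairs and the distributions of
$(\bZ_\eta,\bY)$ converge. By continuity of mutual information on fixed
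alphabets, the limit pair lies in $\cvx(\bZ_0,\mathbf{0})$. It still violates
(\ref{lower}), which is a contradiction.

For the first part, write the noisy letters as $U=(A,F,G)$ and $V=(B,F',G')$.
Let $b=B$ if $A$ lies on $B$, and let $b=\pi(A)$ otherwise. Take
\[
C_1=A,\quad C_2=(B,F'_B),\quad C=\big((A,b,F_b,G_{Ab}),C_2\big).
\]
Then $C$ is always a correct reconstruction pair. At $\eta=0$, we have
$\Delta_1=\Delta_2=0$, and the three entropies in (\ref{values}) are
\begin{equation}\label{three}
2\nu,\qquad(\tau+2)\nu,\qquad(\tau+4)\nu .
\end{equation}
So $\bR^*$ satisfies the inequalities of Lemma \ref{blind} strictly. By
continuity, it satisfies them for small $\eta$. Applying $c$, $c_1$ and $c_2$
letter by letter to a block multiplies every entropy in the lemma by $r$. Hence
$\bR^*$ lies in every block version of $\WA(\bD)$.

For $\KUn$, fix $n$ so large that the files in $n-1$ source letters have at
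least as many bits as $K$. Form (\ref{cheat}) from the first letters
$(U_1,V_1)$. Let $X_1$ read its key from fixed positions of the files in
$U_2,\dots,U_n$, and let $X_2$ read its key from the same positions in
$V_2,\dots,V_n$. These test channels are admissible for $\KUn$. Fix a decoder
that outputs $C$ whenever the two keys agree.

At $\eta=0$, the keys are equal, uniform and independent of $(U_1,V_1)$. The
distortions are then zero. By (\ref{same}) with $S=(U_1,V_1)$, the three rate
bounds take the values (\ref{three}). All these quantities are continuous in
$\eta$, since $n$ and the alphabets are fixed. Thus
$\bR^*\in\KUn(\bD)\subseteq\KU(\bD)$ for small $\eta$. The product of $r$
copies of these test channels gives the same normalized rates and distortions
in the $r$-block versions.
\end{IEEEproof}

We have $R_1^*+R_2^*=(\tau+6)\nu$ and $\tau R_1^*+R_2^*=(4\tau+3)\nu$. On these
sources, the new lower bounds on $R_1+R_2$ and on $\tau R_1+R_2$ therefore
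exceed all the earlier ones by factors of at least
\[
\frac{2\tau-2}{\tau+6}\to2\qquad\text{and}\qquad
\frac{\tau^2-\tau}{4\tau+3}\to\infty
\]
as $\tau\to\infty$. In particular, $\KUn$ is not tight, and the block versions
of $\WA$ need not converge to $\cR$.

The factor two cannot be increased for any source. Indeed, Theorem \ref{ku},
and Theorem \ref{wa} with $S=(U,V)$, force $R_1+R_2$ to be at least each of the
two single-source rate-distortion functions. Coding the two sources separately
achieves the sum of these functions.

Theorem \ref{gap} also holds within the class of problems treated in
\cite{CSX1}, where the distortion measures vanish exactly on the diagonal. To
see this, choose maps $\psi_1,\psi_2$ from the source alphabets onto the
reconstruction alphabets that send each letter to a correct reconstruction. For
$\psi_1$, read the slope of $b$ from a $\nu$-bit flag file at a point other
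than $A$. For $\psi_2$, use $c_2$. Now reconstruct in the source alphabets,
with
\[
d_s'(z,z')=d_s(z,\psi_s(z'))+\tfrac{\delta}{2}\,\mathbf{1}\{z\ne z'\},
\quad s=1,2 .
\]
The second part of the theorem carries over because $d_s'(z,z')\ge
d_s(z,\psi_s(z'))$. The first part carries over once $\eta$ is so small that
the test channels above have distortions at most $\delta/2$. Thus the
Wagner--Anantharam bound, which is exact for this class at sufficiently small
distortions, can be loose by any factor at larger ones.

\section{Conclusion}
We obtained an outer bound for the two-encoder rate-distortion region by
applying one code to coupled replicas of the sources. It lies inside the
single-letter bounds of Kang and Ulukus and of Wagner and Anantharam for all
finite-alphabet sources, and each choice of replicas gives a computable
relaxation. For a class of sources built on a finite plane, it gave the exact
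zero-distortion region. On and near this class, it improved the earlier bounds
by an unbounded factor in a weighted sum rate, and by a factor approaching two
in the sum rate. These examples use designed distortion measures. We have not
determined whether the bound gives a strict improvement for binary sources with
Hamming distortion, or whether it always lies inside the $n$-letter region
$\KUn$.

\end{document}
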